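# Model Based Clustering with Arbitrary Stationary Gaussian Noise: A Damped Polyspectrum Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation between observations can make model based clustering report clusters that do not exist. We show that for a large class of dependent data this can be corrected, however strong the correlation, with no loss in the rate of estimation. An independent sample is observed, in a known order, with additive stationary Gaussian noise of bounded variance that is independent of the sample. The covariance function of the noise is unknown, need not decay, and may change with the sample size $n$. Given $2k$ moments, we estimate the cumulant of any order $k\ge3$ at the rate $n^{-1/2}$, uniformly over all such noises.

For Gaussian clusters with a common covariance, bounded centres and a known bound on their number, three results follow. The number of clusters is estimated consistently. The mixing distribution is estimated, up to translation, at the minimax rate for independent data. The misclassification rate converges, for every fixed noise, to that of an oracle who knows the mixture and the dependence. Consistent order selection and root-$n$ estimation of the identifiable parameters also hold for univariate exponential power mixtures with shapes above one and parameters in a compact box. No method that ignores the order of the observations can be consistent over this class of noises.

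**Key words:** Model based clustering, general dependence, long memory, polyspectra, exponential power mixtures, minimax rates.

**Short title:** Clustering with stationary noise

## 1 Introduction

Model based clustering fits a finite mixture to the data and selects the number of components by a criterion such as the BIC (Fraley and Raftery, 2002). Its theory for independent observations is well developed. For a mixture of $m$ Gaussians with an unknown common variance, the minimax rate for the mixing distribution is $n^{-1/(4m)}$ (Wu and Yang, 2020). See Bui (2026) for the multivariate case and Gassiat and Naulet (2026) for order estimation.

Measurements taken along a chromosome or over time are seldom independent. Zhang and Liang (2007) simulated a single Gaussian cluster with correlations $|s-t|^{-a}/(2-2^{-a})$, $a\le1/64$, within six clumps. The Gaussian mixture method found about four artificial clusters on average. They asked how far dependence distorts a clustering and how the distortion can be corrected. Their proposal was to fit exponential power (EPD) mixtures, and their analysis has two features:

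1. The likelihood is a product of marginal densities, so the order of the data is not used.
2. An average correlation is required to tend to zero.

Under this requirement they proved consistency without a rate, and showed that the BIC does not underestimate the number of components.

Much has since been learned about correlated data. Efron (2007) and Azriel and Schwartzman (2015) described the effect of correlation on the empirical distribution. Sun and Stephens (2018) and Han and Zhang (2026) studied empirical Bayes estimation with correlated Gaussian noise. Mendes (2026) gave conditions for consistent order selection under dependence.

The basic difficulty is already visible in the skewness. For standard normal $\varepsilon_t$ with correlations $r_{st}$, the average of $\varepsilon_t^3-3\varepsilon_t$ has variance $6n^{-2}\sum_{s,t} r_{st}^3$. Within a clump of the above simulation this is of order $n^{-3a}$. For a periodic noise it need not tend to zero at all.

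This paper has two aims. The first is to show that the loss is avoidable when the noise is stationary and Gaussian, and the cluster labels are independent of one another and of the noise. We recover the rates for independent data, uniformly over all covariance functions with bounded variance. No mixing condition, spectral density or ergodicity is assumed, and a bounded number of unknown clumps is allowed. To our knowledge, no earlier result gives these rates without restricting the covariance function. The second aim is to use the dependence to improve the cluster assignments. Our rule attains the error of an oracle, which is never larger than the Bayes error for independent data and can be zero.

The method draws on several older ideas. Polyspectra of order three and above are blind to Gaussian noise (Brillinger and Rosenblatt, 1967; Mendel, 1991), but their classical estimation theory requires summable covariances. Bounded functions of the periodogram were used by von Sachs (1994) to resist spectral peaks. Edgeworth expansions for Fourier coefficients appear in Chen and Hannan (1980) and Faÿ, Moulines and Soulier (2004). Here we damp every Fourier coefficient before forming the polyspectrum. This creates a multiplicative bias which depends on the unknown spectrum, and we cancel it by a derivative term in the spirit of Stein (1981). The passage from cumulants to Gaussian mixtures follows Lindsay (1989), Wu and Yang (2020) and Doss et al. (2023). Assignment by a sliding window follows the approach of universal denoising (Weissman et al., 2005).

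Section 2 describes the models. The estimators are given in Section 3 and the assignment rule in Section 4. Section 5 states the theoretical properties, and Section 6 concludes. All proofs are in the Appendix.

## 2 Mixtures with stationary Gaussian noise

We observe
$$x_t=y_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
under the following conditions.

**(C1)** The $y_t$ are independent with a common law $Q$, and are independent of $(\varepsilon_t)$.

**(C2)** The set $\{1,\dots,n\}$ can be cut into at most $b$ intervals, called clumps. On each clump, $(\varepsilon_t)$ is a stretch of a zero-mean stationary Gaussian sequence with $E\|\varepsilon_t\|^2\le M^2$.

The bound $b$ is known. The cut points, the covariance functions and the dependence between clumps are unknown and may vary with $n$. "Uniformly over the noise" means uniformly over all noises satisfying (C2). When $b=1$ we write $\operatorname{cov}(\varepsilon_s,\varepsilon_t)=\int e^{i(s-t)\lambda}F(d\lambda)$, where $F$ is the spectral measure.

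We consider two models for $Q$. In each, the true number $m_0$ of distinct components is at most a known $m_{\max}\ge2$.

1. **Model G.** Here $Q=\sum_k\pi_k\delta_{\mu_k}$ with $\|\mu_k\|\le M$, and $y_t=\mu_{z_t}$ for labels $z_t$. Marginally, $x_t$ follows a Gaussian mixture whose components share an unknown covariance. Let $Q^\circ$ be $Q$ translated to have mean zero. Let $\mathcal Q_m$ be the set of zero-mean laws with at most $m$ atoms in the ball of radius $2M$.
2. **Model E.** Here $p=1$, and $Q$ is a mixture of EPD densities proportional to $\exp\{-|(x-\mu_k)/\sigma_k|^{\beta_k}\}$. The triples $(\mu_k,\sigma_k^2,\beta_k)$ lie in a known compact box $\Theta\subset\mathbb R\times(0,\infty)\times(1,\infty)$. Let $\mathcal Q_m$ be the set of such mixtures with at most $m$ components. Taking all $\beta_k=2$ gives Gaussian mixtures with unequal variances.

## 3 Estimation

### 3.1 Cumulants

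Let $p=1$ and $b=1$. Fix $k\ge3$, and let $\kappa_k$ be the $k$th cumulant of $Q$. Choose a nonzero smooth taper $h\ge0$ with compact support in $(0,1)$. Put $h_t=h(t/n)$, $\lambda_j=2\pi j/n$ and
$$d_j=n^{-1/2}\sum_{t=1}^nh_tx_te^{-it\lambda_j},\qquad j\in\mathbb Z_n=\mathbb Z/n\mathbb Z.$$
Write $|\lambda|_*$ for the distance from $\lambda$ to $2\pi\mathbb Z$.

We use $k$ frequency bands that admit only one short additive relation. Call $\nu\in\mathbb Z^k$ *ordinary* if $0<\sum_l|\nu_l|\le k$ and $\nu\ne\pm(1,\dots,1)$. Fix $\omega_1,\dots,\omega_k$ with sum zero, and $\delta_0>0$, such that $|\sum_l\nu_l\omega_l|_*\ge2k\delta_0$ for every ordinary $\nu$.

One choice is $\omega_l=(k+1)^l$ for $l<k$. Indeed, $\sum_l\nu_l\omega_l=\sum_{l<k}(\nu_l-\nu_k)(k+1)^l$ is then an integer. Since $|\nu_l-\nu_k|\le k$, it vanishes only when all the $\nu_l$ are equal.

Define
$$B_l=\{j\in\mathbb Z_n:|\lambda_j-\omega_l|_*\le\delta_0\},\qquad J=\Big\{\mathbf j\in B_1\times\dots\times B_k:\sum_lj_l=0\text{ in }\mathbb Z_n\Big\}.$$
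Then
$$\Big|\sum_l\nu_l\lambda_{j_l}\Big|_*\ge k\delta_0\quad\text{for all }j_l\in B_l\text{ and all ordinary }\nu.\tag{3.1}$$

The damping function and its complex derivative are
$$\psi(z)=ze^{-|z|^2},\qquad\psi_z(z)=\partial\psi/\partial z=(1-|z|^2)e^{-|z|^2}.$$
With $a_k=n^{-1}\sum_th_t^k$, set
$$U=n^{-k/2}\sum_{\mathbf j\in J}\prod_{l=1}^k\psi(d_{j_l}),\qquad V=a_kn^{1-k}\sum_{\mathbf j\in J}\prod_{l=1}^k\psi_z(d_{j_l}),\qquad\hat\kappa_k=\frac{\operatorname{Re}U}{V},\tag{3.2}$$
with $\hat\kappa_k=0$ if $V\le0$. Both sums are convolutions, so they take $O(kn\log n)$ operations. The spectrum of the noise is never estimated.

For $b>1$, we apply (3.2) to $2b-1$ consecutive segments of length $\lfloor n/(2b-1)\rfloor$ and take the median.

### 3.2 Mixture parameters and the number of clusters

Fix $K\ge2m_{\max}$. Fix also a finite set $\mathcal U$ of unit vectors such that homogeneous polynomials of degree at most $K$ are determined by their values on $\mathcal U$. Let $\kappa(Q)$ be the vector of cumulants of $u^\top y_1$ of orders $3,\dots,K$, for $u\in\mathcal U$. Let $\hat\kappa$ be its estimate, computed from the series $(u^\top x_t)$. Define
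$$\hat Q_m\in\arg\min_{Q'\in\mathcal Q_m}\|\kappa(Q')-\hat\kappa\|,\qquad\hat m\in\arg\min_{m\le m_{\max}}\big\{n\|\kappa(\hat Q_m)-\hat\kappa\|^2+m\log n\big\},\tag{3.3}$$
and $\hat Q=\hat Q_{\hat m}$. The penalty is of the usual BIC order, with no inflation for dependence.

## 4 Cluster analysis

Consider Model G with $b=1$, and write $\hat Q=\sum_k\hat\pi_k\delta_{\hat\mu_k}$. Given an integer $L\ge1$, the assignments are made in three steps.

1. **Remove the largest spectral peaks.** Let $\tilde d_j=n^{-1/2}\sum_tx_te^{-it\lambda_j}$ and $\zeta(s)=\min\{1,\max(0,1-2\log s/\log n)\}$. Put
$$\tilde x_t=n^{-1/2}\sum_{j\ne0}\zeta(\|\tilde d_j\|^2)\,\tilde d_je^{it\lambda_j}.$$
2. **Estimate the local covariance.** Draw independent $\xi_t\sim N(0,I/L)$. For $L<t\le n-L$, form the window $w_t=(\tilde x_s+\xi_s)_{|s-t|\le L}$. Let $\hat\Gamma$ be the average of $w_tw_t^\top$ minus $I_{2L+1}\otimes\operatorname{cov}(\hat Q)$.
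3. **Assign.** Let $\hat z_t$ be a value of $k$ that maximises
$$\sum_{(k_{-L},\dots,k_L):\,k_0=k}\Big(\prod_s\hat\pi_{k_s}\Big)\,\phi\big(w_t;(\hat\mu_{k_s})_s,\hat\Gamma\big),\tag{4.1}$$
where $\phi$ is the Gaussian density.

The assignment is arbitrary at the two ends of the series, and whenever $\hat\Gamma$ is not positive definite.

To measure the error, name each fitted cluster after the nearest atom of $Q^\circ$, and put $\mathrm{err}_n=n^{-1}\sum_tP(\hat z_t\ne z_t)$. The benchmark is
$$R(Q,F)=1-E\max_kP(z_0=k\mid x_t,\ t\in\mathbb Z).$$
This is the error of an oracle who knows $Q$ and $F$ and sees the whole infinite sequence.

## 5 Theoretical properties

### 5.1 Identifiability

The mean of $Q$ is confounded with a noise that is constant in $t$, and a Gaussian convolution factor of $Q$ is confounded with white noise. This is why we start from the third cumulant. The next result shows that some structural assumption on the noise is needed, and that the order of the observations must be used.

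**Proposition 1.** *Let $\tilde m$ be an estimator of the number of clusters that is consistent for independent samples from $\frac12N(-a,1)+\frac12N(a,1)$, for every $0<a\le1$. Consider the one-cluster data $x_t=e_tZ+\xi_t$, where $Z,\xi_1,\xi_2,\dots$ are independent $N(0,1)$ and $e_t=\pm1$ are non-random.*

*(i) There are signs $e_t$, depending on $n$, for which $\liminf P(\tilde m=2)>2/3$.*

*(ii) If $\tilde m$ is a symmetric function of the data, this holds along even $n$ for $e_t=(-1)^t$, in which case the noise is stationary.*

Part (ii) covers every method based on a marginal likelihood, whatever its component family or penalty.

### 5.2 Asymptotics

Conditions (C1) and (C2) are assumed throughout this sub-section. The other theorems rest on the following one.

**Theorem 1.** *Let $p=1$, $k\ge3$ and $E|y_1|^{2k}\le M^{2k}$. Then, for every noise satisfying (C2),*
$$E\min\{1,(\hat\kappa_k-\kappa_k)^2\}\le C/n,$$
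*where $C$ depends only on $k$, $M$, $b$, the taper and the bands.*

Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 2.** *Consider Model G.*

*(i) For $m\le m_{\max}$,*
$$EW_1(\hat Q_m,Q^\circ)\le Cn^{-1/(4m)},$$
*uniformly over all $Q$ with at most $m$ atoms and over the noise. For $m\ge2$, no estimator has a better worst-case rate, even when the noise is known to be independent with an unknown common covariance.*

*(ii) Fix $Q$. Uniformly over the noise, $P(\hat m=m_0)\to1$, and the weights and centres of $\hat Q$ are, after relabelling, within $O_p(n^{-1/2})$ of those of $Q^\circ$.*

**Theorem 3.** *Consider Model E. There is $K_0=K_0(\Theta,m_{\max})$ such that the following holds for $K\ge K_0$ and each fixed $Q$, uniformly over the noise. We have $P(\hat m=m_0)\to1$. After relabelling, the estimates of $\pi_k$, $\beta_k$, $\mu_k-\mu_l$ and $\sigma_k^2-\sigma_l^2$ have errors $O_p(n^{-1/2})$. If some $\beta_k\ne2$, the same is true of the scales $\sigma_l$ themselves.*

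**Theorem 4.** *Consider Model G with $b=1$. There is a sequence $L_n\to\infty$, not depending on $Q$ or on the noise, for which the rule of Section 4 has the following property. Fix $Q$, and let $F_n$ be the spectral measure at sample size $n$. If each autocovariance of $F_n$ converges to that of $F$, then*
$$\limsup_n\mathrm{err}_n\le R(Q,F).\tag{5.1}$$
*In particular:*

*(i) For every fixed noise, $\mathrm{err}_n\to R(Q,F)$.*

*(ii) Uniformly over all stationary Gaussian noises with a given marginal covariance $\Sigma$, $\mathrm{err}_n$ is at most the Bayes error for independent $N(0,\Sigma)$ noise, plus $o(1)$.*

**Remark 5.1.** The one-cluster simulation of Zhang and Liang (2007) satisfies (C1) and (C2) with $b=6$. Hence $P(\hat m=1)\to1$ as the sample grows, uniformly in the exponents $a$ of the six clumps.

**Remark 5.2.** Strong dependence can help. Take $p=1$, one clump, and their correlation function with $a=a_n\to0$. The limiting noise is constant in $t$. The oracle recovers it by averaging, so $R(Q,F)=0$. By (5.1), $\mathrm{err}_n\to0$, however much the marginal densities of the clusters overlap.

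## 6 Conclusion

When cluster labels are allocated independently, stationary Gaussian dependence does not slow the estimation of the mixture, apart from the features that it makes unidentifiable. For Gaussian clusters with a common covariance, it can also be fully exploited in the assignments without being known. Neither conclusion requires the correlations to decay.

The results need the order of the observations and the independence in (C1). They do not cover designs in which clusters coincide with clumps, such as Example 1 of Zhang and Liang (2007). The constants have not been optimised, $K_0$ and $L_n$ are not explicit, and we make no claim about efficiency or performance in small samples.

## Appendix: Proofs of the main theorems

Below, $C$ and $c$ are positive constants that depend on neither $n$ nor the noise, and $n$ is large. For a complex variable, $\operatorname{var}S=E|S-ES|^2$. We use three known facts. The first two are in Boucheron, Lugosi and Massart (2013, Chapter 3), and the third is due to Frisch (1967).

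1. *Efron–Stein inequality.* The variance of a function of independent blocks is at most the sum, over the blocks, of the expected variance in that block with the others held fixed.
2. *Gaussian Poincaré inequality.* For $\varepsilon\sim N(0,\Gamma)$ and smooth real $S$, $\operatorname{var}S(\varepsilon)\le E(\nabla S^\top\Gamma\nabla S)$.
3. The ring of germs of real analytic functions along a compact semi-analytic set is Noetherian. Hence the common zeros in such a set of a sequence of analytic functions are the common zeros of finitely many of them.

In Lemmas A.1–A.3 we assume the conditions of Theorem 1 with $b=1$. Put $H_r(\lambda)=\sum_th_t^re^{it\lambda}$. Repeated summation by parts gives, for every $N$,
$$|H_r(\lambda)|\le C_{r,N}\,n(1+n|\lambda|_*)^{-N},\qquad\text{and hence}\qquad\sup_\lambda\sum_{j\in\mathbb Z_n}|H_1(\lambda\pm\lambda_j)|\le Cn.\tag{A.1}$$
Let $s_j=\operatorname{var}d_j$.

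**Lemma A.1.** *The following hold uniformly in $j_l\in B_l$.*

*(a) For a nonempty proper subset $I$ of $\{1,\dots,k\}$, $E\prod_{l\in I}\psi(d_{j_l})=O(n^{-(k-1)/2})$.*

*(b) For $\mathbf j\in J$, with $g_{\mathbf j}=\prod_l(1+s_{j_l})^{-2}$,*
$$E\prod_{l=1}^k\psi(d_{j_l})=\kappa_ka_kn^{1-k/2}g_{\mathbf j}+O(n^{-(k-1)/2}),\qquad E\prod_{l=1}^k\psi_z(d_{j_l})=g_{\mathbf j}+O(n^{-1/2}).$$

**Proof of Lemma A.1.** For $u\in\mathbb C^k$, write $\sum_l(\bar u_ld_{j_l}+u_l\bar d_{j_l})=\sum_tc_tx_t$, where
$$c_t=n^{-1/2}h_t\sum_l\big(\bar u_le^{-it\lambda_{j_l}}+u_le^{it\lambda_{j_l}}\big).$$
Let $\chi(u)=E\exp(i\sum_tc_tx_t)$. We expand $\chi$ on the ball $\|u\|\le n^{1/(2k+2)}$, assuming either that $\mathbf j\in J$ or that some $u_l=0$.

Since $|c_t|\le C\|u\|n^{-1/2}$, Taylor's formula gives
$$\log\chi(u)=\sum_{r=1}^k\frac{i^r\kappa_r}{r!}\sum_tc_t^r-\frac12\int\Big|\sum_tc_te^{it\lambda}\Big|^2F(d\lambda)+O\big(\|u\|^{k+1}n^{-(k-1)/2}\big).$$
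For multi-indices with $|\alpha|+|\alpha'|=r$, the coefficient of $u^\alpha\bar u^{\alpha'}$ in $\sum_tc_t^r$ is
$$\frac{r!}{\alpha!\,\alpha'!}\,n^{-r/2}H_r\Big(\sum_l(\alpha_l-\alpha'_l)\lambda_{j_l}\Big).$$
By (3.1) and (A.1), this is smaller than every power of $n^{-1}$ unless $\alpha=\alpha'$ or $\alpha-\alpha'=\pm(1,\dots,1)$. In the latter case $r=k$, and the monomial is $\prod_lu_l$ or $\prod_l\bar u_l$.

For the noise term, we have
$$\sum_tc_te^{it\lambda}=n^{-1/2}\sum_l\big\{\bar u_lH_1(\lambda-\lambda_{j_l})+u_lH_1(\lambda+\lambda_{j_l})\big\}.$$
By (3.1), the $2k$ points $\pm\lambda_{j_l}$ are at least $k\delta_0$ apart. All cross terms in the squared modulus are therefore negligible, uniformly in $\lambda$. They remain so after integration, because $F$ has mass at most $M^2$.

Collecting terms,
$$\log\chi(u)=-\sum_ls_{j_l}|u_l|^2+P(u)+T(u)+O\big((1+\|u\|)^{k+1}n^{-(k-1)/2}\big),$$
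where
$$T(u)=i^k\kappa_ka_kn^{1-k/2}\Big(\prod_lu_l+\prod_l\bar u_l\Big).$$
Here $P$ comes from the terms with $\alpha=\alpha'$ and $r\ge4$. It depends only on $|u_1|,\dots,|u_k|$, and $|P(u)|\le C(1+\|u\|)^k/n$.

On the ball, $P$, $T$ and the remainder are bounded. Also $n^{2-k}\le n^{-(k-1)/2}$ because $k\ge3$. With $\chi_0(u)=\exp(-\sum_ls_{j_l}|u_l|^2)\le1$, it follows that
$$\chi(u)=\chi_0(u)\{e^{P(u)}+T(u)\}+O\big((1+\|u\|)^{2k}n^{-(k-1)/2}\big).\tag{A.2}$$
The error bound does not involve the $s_j$, which may be as large as a multiple of $n$.

Now write $\psi(z)=\int_{\mathbb C}\varphi(u)e^{i(\bar uz+u\bar z)}du$, where $\varphi$ is an odd Schwartz function. Integrate (A.2) against $\prod_l\varphi(u_l)$ over the ball. The integrals of $\chi$ and $\chi_0T$ outside the ball are negligible. The term $\chi_0e^P$ contributes zero, since it is even in each $u_l$.

For (a), do this with $u_l=0$ for $l\notin I$, integrating over the other coordinates only. Then $T=0$, and (a) follows.

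For (b), note that $\chi_0$ is the characteristic function of independent circular complex Gaussian variables $Z_l$ with $E|Z_l|^2=s_{j_l}$. Multiplying $\varphi$ by $i\bar u$ or $iu$ corresponds to differentiating $\psi$ in $z$ or $\bar z$. So $\chi_0T$ contributes
$$\kappa_ka_kn^{1-k/2}\Big\{\prod_lE\psi_z(Z_l)+\prod_lE\psi_{\bar z}(Z_l)\Big\}.$$
As $|Z_l|^2$ is exponential, $E\psi_z(Z_l)=(1+s_{j_l})^{-2}$. As $\psi_{\bar z}(z)=-z^2e^{-|z|^2}$, circularity gives $E\psi_{\bar z}(Z_l)=0$. This proves the first formula.

Finally, (A.2) implies $\chi=\chi_0+O((1+\|u\|)^{2k}n^{-1/2})$ on the ball. Integrating against $\prod_li\bar u_l\varphi(u_l)$ gives the second formula. ∎

**Lemma A.2.** *Let $S:\mathbb R^n\to\mathbb C$ be smooth with bounded derivatives, and write $\partial_t=\partial/\partial x_t$. Then*
$$\operatorname{var}S(x)\le C\sum_{r=1}^{k-1}\sum_tE|\partial_t^rS|^2+C\sum_t\|\partial_t^kS\|_\infty^2+M^2\sup_\lambda E\Big|\sum_te^{it\lambda}\partial_tS\Big|^2.$$

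**Proof of Lemma A.2.** Apply the Efron–Stein inequality to the blocks $y_1,\dots,y_n$ and $\varepsilon$. By the Poincaré inequality for the real and imaginary parts, the block $\varepsilon$ contributes at most $\int E|\sum_te^{it\lambda}\partial_tS|^2F(d\lambda)$.

For the block $y_t$, let $f$ be $S$ as a function of $y_t$ alone. For each $|s|\le2M$, Taylor's formula at $s$ and the moment bound give
$$\operatorname{var}f(y_t)\le E|f(y_t)-f(s)|^2\le C\sum_{r=1}^{k-1}|f^{(r)}(s)|^2+C\|f^{(k)}\|_\infty^2.$$
Integrate in $s$ with respect to $Q$ over $[-2M,2M]$, a set of mass at least $3/4$. Then take expectations over the other blocks. ∎

**Lemma A.3.** *We have $\operatorname{var}U+\operatorname{var}V\le C/n$.*

**Proof of Lemma A.3.** For nonempty $I\subset\{1,\dots,k\}$ and $q\in\mathbb Z_n$, let
$$S_I(q)=n^{-(|I|-1)/2}\sum\prod_{l\in I}\psi(d_{j_l}),$$
where the sum is over $j_l\in B_l$, $l\in I$, with $\sum_{l\in I}j_l=q$. We show by induction on $|I|$ that $\operatorname{var}S_I(q)\le C$ for all $q$. For a proper subset $I$, Lemma A.1(a) gives $|ES_I(q)|\le C$, so the variance bound also yields $E|S_I(q)|^2\le C$.

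The case $|I|=1$ holds because $\psi$ is bounded. For $|I|\ge2$ we bound each term in Lemma A.2, using
$$\partial_t\psi(d_j)=n^{-1/2}h_t\big\{\psi_z(d_j)e^{-it\lambda_j}+\psi_{\bar z}(d_j)e^{it\lambda_j}\big\}.$$

*Derivatives of order $r\ge|I|$.* The sum has at most $n^{|I|-1}$ terms. Hence $|\partial_t^rS_I(q)|\le Cn^{(|I|-1-r)/2}\le Cn^{-1/2}$. This covers $r=k$.

*Derivatives of order $r<|I|$.* By Leibniz's rule, $\partial_t^rS_I(q)$ is a sum of boundedly many terms of the form
$$h_t^r\,n^{-(r+|A|)/2}\sum_{j_l\in B_l,\ l\in A}\Big\{\prod_{l\in A}f_l(d_{j_l})e^{it\nu_l\lambda_{j_l}}\Big\}\,S_{I\setminus A}\Big(q-\sum_{l\in A}j_l\Big).\tag{A.3}$$
Here $A\subset I$ is the set of differentiated factors, so $1\le|A|\le r$. The functions $f_l$ are bounded, the $\nu_l$ are integers, and neither depends on $t$. By induction, each $S_{I\setminus A}$ is bounded in $L^2$.

If $|A|<r$, the triangle inequality bounds the $L^2$ norm of (A.3) by $Cn^{(|A|-r)/2}\le Cn^{-1/2}$.

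If $|A|=r$, then every $\nu_l$ is $\pm1$. Group the tuples by the value $q'=\sum_l\nu_lj_l\in\mathbb Z_n$. Each group has at most $n^{r-1}$ members. Thus (A.3) equals $h_t^r\sum_{q'}D_{q'}e^{it\lambda_{q'}}$ with $E|D_{q'}|^2\le Cn^{-2}$. By Parseval's identity, the sum over $t$ of its expected squared modulus is at most $Cn\sum_{q'}E|D_{q'}|^2\le C$.

*The noise term.* We have
$$\sum_te^{it\lambda}\partial_tS_I(q)=\frac1n\sum_{l\in I}\sum_{j\in B_l}\big\{\psi_z(d_j)H_1(\lambda-\lambda_j)+\psi_{\bar z}(d_j)H_1(\lambda+\lambda_j)\big\}S_{I\setminus\{l\}}(q-j).$$
By (A.1) and the induction hypothesis, this is bounded in $L^2$, uniformly in $\lambda$.

The induction is complete. Since $U=n^{-1/2}S_{\{1,\dots,k\}}(0)$, we get $\operatorname{var}U\le C/n$.

For $V$, we have $|\partial_t^rV|\le Cn^{-r/2}$, which suffices for $r\ge2$. A given index occurs in $O(n^{k-2})$ tuples of $J$. Hence $\partial_tV=n^{-1/2}h_t\sum_jD_je^{-it\lambda_j}$ with $|D_j|\le C/n$. Parseval's identity gives $\sum_t|\partial_tV|^2\le C/n$, and (A.1) gives $|\sum_te^{it\lambda}\partial_tV|\le Cn^{-1/2}$. Lemma A.2 now applies. ∎

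**Proof of Theorem 1.** First let $b=1$, and put $v_n=a_kn^{1-k}\sum_{\mathbf j\in J}g_{\mathbf j}$. Since $|J|\le n^{k-1}$, Lemmas A.1 and A.3 give
$$E|U-\kappa_kv_n|^2+E|V-v_n|^2\le C/n.\tag{A.4}$$

We claim that $v_n\ge c$. Every choice of $j_1,\dots,j_{k-1}$ with $|\lambda_{j_l}-\omega_l|_*\le\delta_0/k$ extends to a member of $J$, so $|J|\ge cn^{k-1}$. By Parseval's identity,
$$\sum_js_j=\sum_th_t^2\operatorname{var}x_t\le Cn.$$
Each value of $j_l$ occurs in at most $n^{k-2}$ members of $J$. The average of $\sum_ls_{j_l}$ over $J$ is therefore bounded. Since $g_{\mathbf j}\ge\exp(-2\sum_ls_{j_l})$ and $a_k\ge c$, Jensen's inequality proves the claim.

By (A.4), $P(V<v_n/2)\le C/n$. Outside this event, $|\hat\kappa_k-\kappa_k|\le C|U-\kappa_kV|$. A second use of (A.4) gives the theorem for $b=1$.

For general $b$, at least $b$ of the $2b-1$ segments lie inside a single clump. The error of the median is at most the largest error among those segments. ∎

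**Lemma A.4.** *In Model G, let $Q,Q'\in\mathcal Q_m$ with $m\le m_{\max}$, and put $\delta=\|\kappa(Q)-\kappa(Q')\|$. Then $W_1(Q,Q')\le C\delta^{1/(2m)}$. If $Q$ has exactly $m$ atoms, then $W_1(Q,Q')\le C(Q)\delta$.*

This is essentially a moment comparison of Wu and Yang (2020), combined with the projection argument of Doss et al. (2023). We prove the form needed here.

**Proof of Lemma A.4.** We may assume $\delta\le1$. There is a unit vector $u$ such that $|u^\top(a-a')|\ge c\|a-a'\|$ for all $a,a'$ in the union of the two supports. Indeed, for small $c=c(m,p)$, each pair excludes only a small proportion of the sphere. Projection on $u$ reduces $W_1$ by at most a constant factor, and the projected cumulants of orders $3,\dots,2m$ differ by $O(\delta)$. So for the first claim we may take $p=1$.

By symmetry, assume $v=\operatorname{var}Q-\operatorname{var}Q'\ge0$. Put $Q''=Q'*N(0,v)$. The first $2m$ moments of $Q$ and $Q''$ differ by $O(\delta)$. Let $\Pi$ be a monic polynomial of degree $m$ whose roots are the atoms of $Q$, repeated if necessary. Expansion in Hermite polynomials gives $E\,\Pi(a+\sqrt vZ)^2\ge m!\,v^m$ for every $a$, where $Z\sim N(0,1)$. Hence
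$$m!\,v^m\le\int\Pi^2dQ''\le C\delta,$$
and so $W_1(Q',Q'')\le\sqrt v\le C\delta^{1/(2m)}$.

Now let $f$ be 1-Lipschitz, and let $f_\rho$ be its mollification at scale $\rho\le1$. Then $|f-f_\rho|\le C\rho$ and $|f_\rho^{(r)}|\le C\rho^{1-r}$ for $1\le r\le2m$. The Hermite interpolant of $f_\rho$ at the roots of $\Pi^2$ has degree below $2m$, and its non-constant coefficients are $O(\rho^{1-2m})$. It differs from $f_\rho$ by at most $C\rho^{1-2m}\Pi^2$. Thus
$$\Big|\int f\,d(Q-Q'')\Big|\le C(\rho+\delta\rho^{1-2m}).$$
Optimising over $\rho$ proves the first claim.

Suppose the second claim fails along a sequence $Q'_N$, so that $\delta_N/W_1(Q,Q'_N)\to0$. Then $Q'_N\to Q$ by the first claim. Along a subsequence, the directions $u_N$ converge to some $u$, and the projection of $Q$ on $u$ has $m$ distinct atoms.

Let $\Phi(\pi,\mu,v)$ be the vector of the first $2m$ moments of $\sum_k\pi_kN(\mu_k,v)$, extended as a polynomial to $v<0$. Its derivative at this projection, with $v=0$, is injective. To see this, note that a null direction satisfies
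$$\sum_k\big\{\dot\pi_kf(\mu_k)+\pi_k\dot\mu_kf'(\mu_k)+\tfrac12\dot v\pi_kf''(\mu_k)\big\}=0$$
for all polynomials $f$ of degree at most $2m$. Taking $f(x)=\prod_k(x-\mu_k)^2$ gives $\dot v=0$. Hermite interpolation then gives $\dot\pi=\dot\mu=0$.

So $\Phi$ has a Lipschitz local inverse. Apply it to the projections of $Q$ and $Q'_N$ on $u_N$, with $v$ equal to zero and to the difference of their variances, respectively. This yields $W_1(Q,Q'_N)=O(\delta_N)$, a contradiction. ∎

**Proof of Theorem 2.** Let $e=\|\hat\kappa-\kappa(Q)\|$. By Theorem 1, $E\min(1,e^2)\le C/n$. Since $\kappa(Q)=\kappa(Q^\circ)$, we have $\|\kappa(\hat Q_m)-\kappa(Q)\|\le2e$ for $m\ge m_0$. The upper bound in (i) follows from Lemma A.4 and Jensen's inequality.

For the lower bound we use the Gaussian quadrature construction of Wu and Yang (2020). Work in one coordinate, rescaled so that $M=2$. Let $Q_\rho$ be the $m$-point Gaussian quadrature of $N(0,\rho^2)$. Compare $Q_\rho$, under independent $N(0,1)$ noise, with the point mass at zero, under independent $N(0,1+\rho^2)$ noise.

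The differences $\Delta_r$ between the moments of $Q_\rho$ and $N(0,\rho^2)$ vanish for $r<2m$, and $|\Delta_r|\le(C\rho)^r\sqrt{r!}$. By Hermite expansion, the $\chi^2$ divergence for one observation is at most $C\sum_r\Delta_r^2/r!=O(\rho^{4m})$. Both mixing laws have mean zero, and their $W_1$ distance is $c\rho$. Le Cam's two-point bound with $\rho=c'n^{-1/(4m)}$ completes (i).

For (ii), the event $\hat m>m_0$ implies $ne^2\ge\log n$, which has probability at most $C/\log n$. By Lemma A.4, $\kappa(Q)$ is at a distance $c_0>0$ from $\kappa(\mathcal Q_{m_0-1})$. For large $n$, the event $\hat m<m_0$ therefore implies $e\ge c_0/3$, which has probability $O(1/n)$. On the event $\hat m=m_0$, Lemma A.4 gives $W_1(\hat Q,Q^\circ)\le C(Q)e$. Near $Q^\circ$, among laws with $m_0$ atoms, $W_1$ is equivalent to the distance between the weights and centres. ∎

The same proof shows that $P(\hat m=m_0)\to1$ and $W_1(\hat Q,Q^\circ)\to0$ in probability, uniformly over the noise and over $Q\in\mathcal K_L$. Here $\mathcal K_L$ is the compact class of laws in Model G whose weights and pairwise distances between atoms are at least $1/L$.

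**Proof of Theorem 3.** Let $\vartheta$ collect the parameters $(\pi_k,\mu_k,\sigma_k^2,\beta_k)$. The cumulants are analytic in $\vartheta$. For each $m\le m_{\max}$, apply fact 3 to the functions $\kappa_r(\vartheta)-\kappa_r(\vartheta')$, $r\ge3$. Apply it also to the derivatives of $\kappa_r$ at $\vartheta$ in a unit direction $\dot\vartheta$. This gives $K_0$ such that, in either family, vanishing for $3\le r\le K_0$ implies vanishing for all $r\ge3$.

We use one property of the tails. Since the shapes exceed one, the ratio of two distinct EPD densities tends to $0$ or $\infty$ faster than any power of $x$ as $x\to+\infty$. In particular, distinct EPD densities are linearly independent.

*Step 1: mixtures with equal cumulants.* Suppose $\kappa(Q_1)=\kappa(Q_2)$. The moment generating functions are entire, so after exchanging the two laws if necessary, $Q_1=Q_2*N(a,v)$ with $v\ge0$. If $v=0$, the mixtures differ by a translation.

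If $v>0$, the density $f$ of $Q_1$ is entire, with $|f(z)|\le Ce^{|z|^2/(2v)}$. We show that $Q_1$ is a Gaussian mixture.

Suppose that a component centred at $\mu$ has a shape that is not an even integer. Let $\beta$ be the least such shape at $\mu$. Near $\mu$, $f$ is an analytic function plus $(-c+o(1))|x-\mu|^\beta$ with $c>0$, which is impossible. So all shapes are even integers.

Suppose the largest shape is $\beta\ge4$. Among the components with that shape, take those with the smallest $\sigma_k$, and among these the one with the smallest $\mu_k$. It dominates all the others on the ray $z=re^{i\pi/\beta}$, where it grows like $e^{cr^\beta}$. This is again impossible.

Thus $Q_1$ is a Gaussian mixture. The characteristic function of $Q_2$ tends to zero at infinity, which forces every component variance of $Q_1$ to exceed $v$. Hence $Q_2$ is obtained from $Q_1$ by a translation and a common reduction of the variances.

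Let $\mathcal O$ be the set of parameters obtained from the true one by a common translation and, if all $\beta_k=2$, a common shift of the $\sigma_k^2$. It is an open piece of an affine subspace. We have shown that a mixture with cumulant vector $\kappa(Q)$ has $m_0$ distinct components and, after relabelling, its parameter lies in $\mathcal O$.

*Step 2: the derivative.* Let $\vartheta\in\mathcal O$ have its components in $\Theta$, and let $\dot\vartheta$ be a null direction of the derivative of $\kappa$ at $\vartheta$. Then only the first two cumulants move, so the density satisfies $\dot f=-af'+vf''/2$ for some real $a$ and $v$.

For $x>\max_k\mu_k$, this reads $\sum_kA_k(x-\mu_k)f_k(x)=0$. Here the $f_k$ are the component densities, and $A_k(r)$ is a linear combination of
$$1,\quad r^{\beta_k-1},\quad r^{\beta_k},\quad r^{\beta_k}\log r,\quad r^{2\beta_k-2},\quad r^{\beta_k-2}.$$
By the tail property, every $A_k$ vanishes identically.

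If some $\beta_k\ne2$, the exponent $\beta_k-2$ differs from the others in its list, and its coefficient is a nonzero multiple of $v$. So $v=0$. If all $\beta_k=2$, we reduce to $v=0$ by subtracting a common variance shift from $\dot\vartheta$. The coefficients of $r^{\beta_k}\log r$, $r^{\beta_k}$, $r^{\beta_k-1}$ and $1$ then give, in turn, $\dot\beta_k=0$, $\dot\sigma_k=0$, $\dot\mu_k=a$ and $\dot\pi_k=0$. Hence $\dot\vartheta$ is tangent to $\mathcal O$.

*Step 3: conclusion.* By compactness and Step 1, $\kappa(Q)$ is at a positive distance from $\kappa(\mathcal Q_{m_0-1})$. Consistency of $\hat m$ follows as in Theorem 2.

Take any sequence of parameters with $m_0$ components whose cumulant vectors tend to $\kappa(Q)$. After relabelling, a subsequence converges to a point of $\mathcal O$. The map $\kappa$ is constant on $\mathcal O$, and by Step 2 its derivative at the limit is injective on the orthogonal complement of $\mathcal O$. It follows that, after relabelling,
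$$\operatorname{dist}(\vartheta,\mathcal O)\le C\|\kappa(\vartheta)-\kappa(Q)\|$$
whenever the right side is small. For the fitted parameter, the right side is $O_p(n^{-1/2})$ by Theorem 1. The quantities listed in the theorem are constant on $\mathcal O$. ∎

**Lemma A.5.** *In Model G with $b=1$, there is a stationary Gaussian sequence $(\eta_t)$, independent of $(y_t)$, with spectral measure $\gamma^2F$ for a function $0\le\gamma\le1$, such that*
$$\frac1n\sum_tE\|\tilde x_t-(y_t-Ey_t)-\eta_t\|^2\le\frac C{\log^2n},\qquad\frac1{n^2}\sum_{s,t}\|\operatorname{cov}(\eta_s,\eta_t)\|^2\le\frac C{\sqrt n}.$$

**Proof of Lemma A.5.** Since $\tilde x$ is translation invariant, assume $Ey_t=0$. Restoring the term $j=0$ changes $\tilde x$ by a vector of squared norm at most $\sqrt n$, which is negligible.

Let $\tau$ be the trace of $F$, and define
$$\rho(\lambda)=(1+n|\lambda|_*)^{-2},\qquad s(\lambda)=1+n\int\rho(\lambda-\lambda')\,\tau(d\lambda'),\qquad\gamma(\lambda)=\zeta(s(\lambda)).$$
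Let $\eta$ be obtained by passing the whole stationary sequence $\varepsilon$ through the filter with transfer function $\gamma$.

The kernel $D(\lambda)=\sum_{t=1}^ne^{it\lambda}$ satisfies $|D|^2\le Cn^2\rho$. Hence $E\|\tilde d_j\|^4\le Cs(\lambda_j)^2$. We also have
$$\sum_js(\lambda_j)\le Cn,\qquad\Big|\log\frac{s(\lambda)}{s(\lambda')}\Big|\le2\log(1+n|\lambda-\lambda'|_*),\qquad|\zeta(a)-\zeta(a')|\le\frac{2|\log(a/a')|}{\log n}.$$

Let $\mathcal T$ be the linear map that multiplies the $j$th Fourier coefficient by $\gamma(\lambda_j)$. Apply the inequality $a\log^2a\le C(1+a^2)$ with $a=\|\tilde d_j\|^2/s(\lambda_j)$. This gives
$$E\|\tilde x-\mathcal Tx\|^2\le\frac{C\sum_js(\lambda_j)}{\log^2n}\le\frac{Cn}{\log^2n}.$$
Since $\zeta(1)=1$, we get similarly
$$E\|\mathcal Ty-y\|^2\le\frac{C\sum_j\log^2s(\lambda_j)}{\log^2n}\le\frac{Cn}{\log^2n}.$$
For the noise,
$$E\|\mathcal T\varepsilon-\eta\|^2=\frac1n\int\sum_j\{\gamma(\lambda_j)-\gamma(\lambda)\}^2|D(\lambda-\lambda_j)|^2\,\tau(d\lambda)\le\frac{Cn}{\log^2n},$$
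because $\sum_{r\ge1}r^{-2}\log^2(1+r)<\infty$. These three bounds prove the first claim.

For the second, note that $\gamma(\lambda)=0$ when $s(\lambda)\ge\sqrt n$. Every entry of $F$ is dominated by $\tau$, so
$$\sum_{s,t}\|\operatorname{cov}(\eta_s,\eta_t)\|^2\le C\iint|D(\lambda-\lambda')|^2\gamma(\lambda)^2\,\tau(d\lambda)\tau(d\lambda')\le Cn\int\gamma^2s\,d\tau\le Cn^{3/2}.\qquad∎$$

**Proof of Theorem 4.** Let $R_L(Q,\Gamma)$ be the Bayes error for $z_0$ given $(y_s)_{|s|\le L}$ plus an independent $N(0,\Gamma)$ vector. Let $\Gamma_L(F)$ be the covariance of a window of the noise. The error $R_L$ is nondecreasing in $\Gamma$, because extra noise can be simulated. It is continuous where $\Gamma$ is positive definite.

*Step 1: a fixed window.* Fix $L$, and write $\mathrm{err}_{n,L}$ for the error of the corresponding rule. We claim that
$$\limsup_n\ \sup_{Q\in\mathcal K_L,\,F}\big\{\mathrm{err}_{n,L}-R_L(Q,\Gamma_L(F)+I/L)\big\}\le0.\tag{A.5}$$
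By compactness, it suffices to consider sequences along which $Q_n\to Q$, $\Gamma_L(F_n)\to\Gamma$ and $\Gamma_L(\gamma_n^2F_n)\to\Gamma'$. Then $\Gamma'\le\Gamma$.

Let $w_t^0$ be the window formed from $y_s-Ey_s+\eta_s+\xi_s$. The pairs $(z_t,w_t^0)$ have a common law. It converges to the law $\mathcal L$ of the window model with mixing law $Q^\circ$ and noise covariance $\Gamma'+I/L$.

Let $f(z,w)$ be either $1\{z=k\}e^{iu^\top w}$ or a product of two coordinates of $w$. For $|s-t|>2L$, the windows at $s$ and $t$ are dependent only through $\eta$. The formulae for Gaussian characteristic functions and moments show that the covariance of $f(z_s,w_s^0)$ and $f(z_t,w_t^0)$ is at most a constant times the norm of the cross-covariance of the two windows of $\eta$. By Lemma A.5 and the Cauchy–Schwarz inequality, the average of $f(z_t,w_t^0)$ over $t$ has variance tending to zero.

Hence the empirical law of $(z_t,w_t^0)$ converges to $\mathcal L$ in probability, weakly and with its second moments. By the first bound in Lemma A.5, the same holds for $(z_t,w_t)$. Since $\hat Q\to Q^\circ$, we obtain $\hat\Gamma\to\Gamma'+I/L$ in probability. The scores (4.1) therefore converge locally uniformly, in probability, to the Bayes scores under $\mathcal L$.

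The difference of two Bayes scores is a nontrivial combination of Gaussian densities with distinct means. It is a nonzero analytic function, so ties have $\mathcal L$-probability zero. Consequently,
$$\mathrm{err}_{n,L}\to R_L(Q,\Gamma'+I/L)\le R_L(Q,\Gamma+I/L).$$
This proves (A.5).

*Step 2: a growing window.* Choose a strictly increasing sequence $n_L$ such that the supremum in (A.5) is at most $1/L$ for $n\ge n_L$. Put $L_n=\max\{L:n_L\le n\}$ for $n\ge n_1$. A fixed $Q$ belongs to $\mathcal K_{L_n}$ for all large $n$. For any fixed $L$ and $\delta>0$, we then have, for large $n$,
$$\mathrm{err}_n\le R_{L_n}(Q,\Gamma_{L_n}(F_n)+I/L_n)+1/L_n\le R_L(Q,\Gamma_L(F_n)+\delta I)+1/L_n.$$
Thus $\limsup_n\mathrm{err}_n\le R_L(Q,\Gamma_L(F)+\delta I)$.

The Bayes error is the infimum of the errors of continuous randomised rules, so it is upper semicontinuous in $\Gamma$. We may therefore let $\delta\to0$. By martingale convergence, $R_L(Q,\Gamma_L(F))\to R(Q,F)$ as $L\to\infty$. This proves (5.1).

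No rule has error below $R(Q,F)$ at any site, which gives (i). For (ii), every sequence of spectral measures with marginal covariance $\Sigma$ has a weakly convergent subsequence, and the limit $F$ has the same marginal covariance. Moreover, $R(Q,F)$ is at most the Bayes error based on $x_0$ alone. ∎

**Proof of Proposition 1.** First let the signs be independent and uniform. Given $Z$, the data are then an independent sample from $\frac12N(-|Z|,1)+\frac12N(|Z|,1)$. By Fatou's lemma,
$$\liminf_nP(\tilde m=2)\ge P(|Z|\le1)>2/3.$$
For each $n$, some fixed sequence of signs gives at least the average probability. This proves (i).

For (ii), condition on $Z=a$ with $0<|a|\le1$, and let $P_a$ be the law under independent signs. A random permutation of the alternating sample has law $P_a(\cdot\mid\sum_te_t=0)$. Its density with respect to $P_a$ is
$$P_a\Big(\sum_te_t=0\ \Big|\ x\Big)\Big/P_a\Big(\sum_te_t=0\Big).$$
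The denominator is at least $cn^{-1/2}$.

Given $x$, the signs are independent. Both values of $e_t$ have probability at least $c$ when $|x_t|\le2$. On the event $A$ that this holds for at least half of the indices, Fourier inversion bounds the numerator by $Cn^{-1/2}$. For the alternating sample, $P(A)\to1$ by the law of large numbers. Therefore
$$P(\tilde m\ne2\mid Z=a)\le C\,P_a(\tilde m\ne2)+o(1)\to0,$$
and Fatou's lemma gives (ii). More general comparisons between permuted and independent samples are given by Han and Niles-Weed (2024). ∎
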